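# A SHORT PROOF OF THE CONSISTENCY OF KERNEL ESTIMATES OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The four consistency theorems of Greblicki and Krzyżak for ordinary and recursive kernel regression estimates are derived from one elementary inequality. As in their paper, the response is square integrable, the kernel is of the Parzen type, the bandwidths tend to zero slowly enough, and convergence holds at points where the density is positive and the density, the regression and the conditional variance are continuous. The proof uses neither the Bochner–Parzen approximation theorem nor results on density estimation.

*Key words and phrases:* Regression Function; Kernel Estimate; Recursive Estimate; Pointwise Consistency; Truncation

## 1. Introduction

Suppose that $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of $(X,Y)$, where $Y$ is real and $X$ has a density $g$ on $\mathbb R^p$. For a Borel function $K$ and $h>0$, put $K_h(u)=h^{-p}K(u/h)$. Given positive bandwidths $h(n)$, the regression $R(x)=E\{Y\mid X=x\}$ is estimated by

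$$\hat R_n(x)=\frac{1}{ng(x)}\sum_{i=1}^n Y_iK_{h(n)}(x-X_i), \tag{1}$$

$$\tilde R_n(x)=\frac{1}{ng(x)}\sum_{i=1}^n Y_iK_{h(i)}(x-X_i) \tag{2}$$

when $g$ is available, and otherwise by

$$\hat S_n(x)=\frac{\sum_{i=1}^n Y_iK_{h(n)}(x-X_i)}{\sum_{i=1}^n K_{h(n)}(x-X_i)}, \tag{3}$$

$$\tilde S_n(x)=\frac{\sum_{i=1}^n Y_iK_{h(i)}(x-X_i)}{\sum_{i=1}^n K_{h(i)}(x-X_i)}. \tag{4}$$

A ratio with zero denominator is taken to be $0$.

Estimate (3) is due to Nadaraya (1964) and Watson (1964), and (4) to Ahmad and Lin (1976). Greblicki and Krzyżak (1980, Theorems 1–4) proved that all four are consistent at points of continuity. They start from the approximation theorem of Bochner and Parzen (Parzen (1962, Theorem 1A), Cacoullos (1966)) and apply it to $K$ for the means and to $K^2$ for the variances. The textbook proof for (3) in Härdle (1990, Section 3.1) is of the same kind.

If $gR$ and $gE\{Y^2\mid X=\cdot\,\}$ are bounded on the whole space, a substitution and dominated convergence suffice; see e.g. Bierens (1987). The theorems considered here make no such assumption. The distribution-free results of Devroye (1981) and of Greblicki, Krzyżak and Pawlak (1984) concern nonnegative kernels and almost all points, so they do not contain these theorems either.

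We show that the easy argument for bounded functions is enough in general. Before any expectation is taken, we set aside the observations outside one fixed ball around $x$. Each of their summands is at most $|Y_i|$ times a nonrandom factor that vanishes with the bandwidth, so a single bound disposes of both their bias and their variance. The three-term estimate and the double limit of the approximation theorem are then unnecessary. So are its second application to $K^2$, the limits of the variances, and a separate calculation for the recursive estimates.

The division into near and far points and the kernel bound in (12) below come from Parzen's proof, and the substitution in (11) is standard. The simplification lies in applying them to the random summands, with one radius and arbitrary bandwidths.

The kernel may change sign and have unbounded support. The conditions on it are

$$\int K(z)\,dz=1, \tag{5}$$

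$$\sup_z|K(z)|<\infty,\qquad \int|K(z)|\,dz<\infty,\qquad \lim_{|z|\to\infty}|z|^p|K(z)|=0. \tag{6}$$

The conditions on the bandwidths, as $n\to\infty$, are

$$h(n)\to0, \tag{7}$$

$$nh^p(n)\to\infty, \tag{8}$$

$$\frac1{n^2}\sum_{i=1}^n h^{-p}(i)\to0. \tag{9}$$

In the text of Greblicki and Krzyżak, (9) has $1/n$ in place of $1/n^2$. This is evidently a misprint, since it contradicts (7). Our (9) is the weaker requirement and agrees with their Lemma 5. Section 4 shows that it cannot be relaxed in Theorem 3.

## 2. Preliminaries

We write $|z|$ for Euclidean length, $1_A$ for the indicator of $A$, and $\|Z\|_2=(EZ^2)^{1/2}$. Borel versions of $g$, $R$ and $\sigma^2(u)=\operatorname{var}[Y\mid X=u]$ are fixed throughout, and $C(g,R,\sigma)$ is the set of points at which all three are continuous.

**Lemma 1.** *Let $EY^2<\infty$, let (5) and (6) hold, and let $x\in C(g,R,\sigma)$. There are a constant $c$ and a finite function $\rho$ on $(0,\infty)$, with $\rho(h)\to0$ as $h\to0$, such that for all $n$ and all $h_1,\ldots,h_n>0$,*

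$$\left\|\frac1n\sum_{i=1}^nY_iK_{h_i}(x-X_i)-g(x)R(x)\right\|_2\le\frac1n\sum_{i=1}^n\rho(h_i)+c\left(\frac1{n^2}\sum_{i=1}^nh_i^{-p}\right)^{1/2}. \tag{10}$$

**Proof.** Fix $\delta>0$ such that $g$, $R$ and $\sigma$ are bounded on $B=\{u:|u-x|\le\delta\}$. The functions $f_1=gR\,1_B$ and $f_2=g(R^2+\sigma^2)1_B$ are then bounded on $\mathbb R^p$ and continuous at $x$. Write $YK_h(x-X)=U(h)+V(h)$, where

$$U(h)=YK_h(x-X)1_{\{X\in B\}},\qquad V(h)=YK_h(x-X)1_{\{X\notin B\}}.$$

Conditioning on $X=u$ and substituting $u=x-hz$ gives

$$EU(h)=\int f_1(x-hz)K(z)\,dz,\qquad EU^2(h)=h^{-p}\int f_2(x-hz)K^2(z)\,dz\le c^2h^{-p}, \tag{11}$$

where $c^2=\sup f_2\cdot\int K^2(z)\,dz$ is finite by (6).

If $X\notin B$, then $z=(x-X)/h$ satisfies $1/h<|z|/\delta$. Hence

$$|V(h)|\le|Y|\,\delta^{-p}\sup_{|z|>\delta/h}|z|^p|K(z)|. \tag{12}$$

Put

$$\rho(h)=|EU(h)-g(x)R(x)|+\|V(h)\|_2.$$

Both terms are finite and tend to $0$ with $h$: the first by (11), (5) and dominated convergence, the second by (12), (6) and $EY^2<\infty$.

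Let $U_i$ and $V_i$ be $U(h_i)$ and $V(h_i)$ formed from $(X_i,Y_i)$. The variable on the left of (10) equals

$$\frac1n\sum_{i=1}^n\bigl[EU_i-g(x)R(x)+V_i\bigr]+\frac1n\sum_{i=1}^n\bigl[U_i-EU_i\bigr].$$

In the first sum, the $i$th term has norm at most $\rho(h_i)$. In the second, the terms are independent and centred, with variances at most $c^2h_i^{-p}$. The triangle inequality gives (10). ∎

## 3. The consistency of the estimates

From now on $x$ is any point of $C(g,R,\sigma)$ with $g(x)>0$. The theorems are numbered as in Greblicki and Krzyżak (1980).

**Theorem 1** (mean square consistency of $\hat R_n(x)$). *Assume $EY^2<\infty$ and (5)–(8). Then $E[\hat R_n(x)-R(x)]^2\to0$.*

**Proof.** With $h_1=\cdots=h_n=h(n)$, inequality (10) reads

$$g(x)\|\hat R_n(x)-R(x)\|_2\le\rho(h(n))+c\,(nh^p(n))^{-1/2}.$$

The right side tends to $0$ by (7) and (8). ∎

**Theorem 2** (consistency of $\hat S_n(x)$). *Assume $EY^2<\infty$ and (5)–(8). Then $\hat S_n(x)\to R(x)$ in probability.*

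**Proof.** The estimate $\hat S_n(x)$ is the quotient of the estimates (1) for the pairs $(X,Y)$ and $(X,1)$. The second pair has regression $1$ and conditional variance $0$, so Theorem 1 applies to both. Thus the numerator tends to $R(x)$ and the denominator to $1$ in probability, and the quotient tends to $R(x)$ in probability. ∎

For the recursive estimates only the choice of the $h_i$ changes.

**Theorem 3** (mean square consistency of $\tilde R_n(x)$). *Assume $EY^2<\infty$, (5)–(7) and (9). Then $E[\tilde R_n(x)-R(x)]^2\to0$.*

**Proof.** With $h_i=h(i)$, the left side of (10) is $g(x)\|\tilde R_n(x)-R(x)\|_2$. By (7), $\rho(h(i))\to0$, so the arithmetic mean on the right tends to $0$. The other term tends to $0$ by (9). ∎

**Theorem 4** (consistency of $\tilde S_n(x)$). *Assume $EY^2<\infty$, (5)–(7) and (9). Then $\tilde S_n(x)\to R(x)$ in probability.*

**Proof.** The estimate $\tilde S_n(x)$ is the quotient of the estimates (2) for $(X,Y)$ and $(X,1)$. By Theorem 3 these tend in probability to $R(x)$ and $1$. ∎

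**Remark.** The continuity of $f_2$ has not been used. Lemma 1 and Theorems 1–4 therefore remain true if $\sigma$ is merely bounded near $x$, the other assumptions being unchanged.

## 4. The variance of $\hat R_n(x)$ and $\tilde R_n(x)$

This section is not needed for the theorems. It recovers the exact variances found by Greblicki and Krzyżak (1980, Lemmas 3 and 5), which our proof bypassed.

Assume $EY^2<\infty$ and (5)–(7). Since $f_2$ is bounded and continuous at $x$, dominated convergence in (11) gives

$$h^pEU^2(h)\to v=g(x)\bigl[R^2(x)+\sigma^2(x)\bigr]\int K^2(z)\,dz\qquad\text{as } h\to0.$$

After centring, $YK_h(x-X)$ differs from $U(h)$ by $V(h)-EV(h)-EU(h)$, whose norm stays bounded as $h\to0$. Hence $v(h)=h^p\operatorname{var}[YK_h(x-X)]$ also tends to $v$. By independence,

$$nh^p(n)\operatorname{var}\hat R_n(x)=\frac{v(h(n))}{g^2(x)}\to\frac{v}{g^2(x)}$$

and

$$\frac{n^2\operatorname{var}\tilde R_n(x)}{\sum_{i=1}^nh^{-p}(i)}=\frac1{g^2(x)}\cdot\frac{\sum_{i=1}^nh^{-p}(i)\,v(h(i))}{\sum_{i=1}^nh^{-p}(i)}\to\frac{v}{g^2(x)}.$$

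The last limit holds because the weights $h^{-p}(i)$ are positive and their sum diverges.

If $R^2(x)+\sigma^2(x)>0$, then $v>0$. In that case, under the assumptions of this section, (8) is necessary for the conclusion of Theorem 1, and (9) is necessary for that of Theorem 3.

## References

[1] Ahmad, I.A. and P. Lin (1976). Nonparametric sequential estimation of a multiple regression function, *Bull. Math. Statist.* 17, 63–75.

[2] Bierens, H.J. (1987). Kernel estimators of regression functions, in: T.F. Bewley, ed., *Advances in Econometrics: Fifth World Congress*, Vol. 1, Cambridge University Press, 99–144.

[3] Cacoullos, T. (1966). Estimation of a multivariate density, *Ann. Inst. Statist. Math.* 18, 179–189.

[4] Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates, *Ann. Statist.* 9, 1310–1319.

[5] Greblicki, W. and A. Krzyżak (1980). Asymptotic properties of kernel estimates of a regression function, *J. Statist. Plann. Inference* 4, 81–90.

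[6] Greblicki, W., A. Krzyżak and M. Pawlak (1984). Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.* 12, 1570–1575.

[7] Härdle, W. (1990). *Applied Nonparametric Regression*, Cambridge University Press.

[8] Nadaraya, E.A. (1964). On estimating regression, *Theory Probab. Appl.* 9, 141–142.

[9] Parzen, E. (1962). On estimation of a probability density function and mode, *Ann. Math. Statist.* 33, 1065–1076.

[10] Watson, G.S. (1964). Smooth regression analysis, *Sankhyā Ser. A* 26, 359–372.
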